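# How Much Precision Does Lifting Gain? Bounds for Koopman-like Affine Models under Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Aspeel and Ozay, a nonlinear system is controlled through an affine lifted system that simulates it, by a policy that reads the outputs but not the lifted state. This paper bounds the regulation precision that can be certified in this way. The bounds cover all lifted dimensions, bounded lifting functions, refinement maps and policies, provided the disturbance set is full-dimensional. For every deterministic system, the certified error is at least the optimal worst-case error of affine autoregressive prediction. This bound is exact for single-input systems in controller form on $[-1,1]^n$, with unconstrained input and a continuous nonlinearity at distance less than one from the affine functions. On this class, the supremal factor by which lifting improves on the best unlifted affine model is $1$ for $n=1$, is $2$ for $n=2$, and lies between $2^{n-1}$ and $162\cdot2^n$ for all $n$. For regulating the next position in their Duffing example, the factor lies between $1.25$ and $1.54$.

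**Keywords:** Nonlinear control, Simulation relation, Koopman operator, Fundamental limitations.

## 1. Introduction

Koopman methods replace a nonlinear system by a linear one whose state is a list of observables (Williams et al., 2015; Korda and Mezić, 2018). When the modeling error is enclosed in a disturbance set, the linear model gives guarantees for the original system (Wang et al., 2023; Balim et al., 2023). Aspeel and Ozay (2024) organized such models by a simulation preorder, along which guarantees transfer under a common output-feedback policy. They left the computation of good lifting functions for future work. This raises the question of how much even the best lifting function can gain over no lifting at all.

The closest limitations known to us concern exact models. Shang et al. (2026) characterize the discrete-time systems with an exact linear embedding. Heeg and Worthmann (2026) show, in continuous time and under a controllability condition, that an exact representation containing the state coordinates forces the system to be affine. They also give upper bounds on the bias of inexact representations. Exact embeddings yield linear input-output predictors (Shang et al., 2024), and Taghieh and Park (2026) treat the error of a given approximate embedding as output noise. These results do not bound what the best set-valued model can certify in closed loop, where a policy with memory can estimate and cancel part of the modeling error.

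*Contribution:* We consider all affine lifted systems with a bounded lifting function and a full-dimensional disturbance set that simulate a given deterministic system.

1. None of them certifies an error below that of optimal affine autoregressive prediction (Theorem 2). It follows that a non-affine analytic system with a linearly controllable interior equilibrium has a coordinate that cannot be certified to arbitrary precision (Corollary 3).
2. For systems in controller form (Assumption 1), we find the optimal precision and construct models that approach it (Theorem 4).
3. Our main result is that the worst-case gain of lifting on this class has exact order $2^n$, and equals $2^{n-1}$ for $n\le2$ (Theorem 5). Here $n$ is the dimension of the original system. The lifted dimension is unrestricted.

Section 5 treats the Duffing example of Aspeel and Ozay. The proofs adapt three known tools: the Hahn–Banach argument behind Smolyak's lemma on linear estimators (see Micchelli and Rivlin, 1977), anchored decompositions of functions (Kuo et al., 2010), and bounds on polynomial factors in the style of Mignotte (1974).

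*Notation:* For a polynomial $p(\lambda)=\sum_kp_k\lambda^k$, let $\|p\|_1=\sum_k|p_k|$ and $\|p\|_\infty=\max_k|p_k|$. For a continuous function $g$ on a cube $[-1,1]^k$, let $E(g)$ be its distance to the affine functions in the supremum norm. A term $O(\delta)$ is bounded by a constant times $\delta$, uniformly in time.

## 2. Background on Models and Precision

This section recalls the definitions of Aspeel and Ozay (2024) in the case we need.

A *system* consists of sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$ and a function $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$. A *path of length $T$* consists of $x(0),\dots,x(T)\in\mathcal X$ and $u(0),\dots,u(T-1)\in\mathcal U$ with $x(t+1)=f(x(t),u(t))$.

An *affine lifted system* has a lifting function $\psi:\mathbb R^n\to\mathbb R^N$ with $C\psi(x)=x$, a polyhedron $W$, and dynamics
$$z(t+1)=Az(t)+Bu(t)+w(t),\quad w(t)\in W,\qquad x(t)=Cz(t),\qquad z(0)=\psi(x(0)).\tag{1}$$
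It *simulates* the system if there is a set-valued *refinement map* $\rho$ such that:

- $x\in\rho(\psi(x))$ for all $x\in\mathcal X$;
- $\rho(z)\subseteq\{Cz\}$ for all $z$;
- if $x\in\rho(z)\cap\mathcal X$ and $u\in\mathcal U$, then $f(x,u)\in\rho(Az+Bu+w)$ for some $w\in W$.

By induction, every path of the system is then produced by (1).

**Definition 1.** A *model* is an affine lifted system that simulates the system, such that $W$ has non-empty interior and $\psi$ is bounded on $\mathcal X$. It is *unlifted* if $N=n$ and $\psi$ and $C$ are the identity.

Both requirements follow from Assumption 2 of Aspeel and Ozay (2024).

**Definition 2.** Fix $h\in\mathbb R^n$. A model *certifies precision $\varepsilon$* if there are an initial state $x(0)\in\mathcal X$ and a policy $u(t)=\pi(x(0),\dots,x(t))\in\mathcal U$ such that, for every disturbance sequence in (1),
$$x(t)\in\mathcal X\ \text{ for all }t,\qquad\limsup_{t\to\infty}|h^\top x(t)|\le\varepsilon .$$
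The infimum of such $\varepsilon$ over all models is $\varepsilon_{\rm lift}$. The infimum over unlifted models is $\varepsilon_{\rm unl}$.

This guarantee transfers to the system by Corollary 5 of Aspeel and Ozay (2024). It involves only one initial state, so our lower bounds also apply to specifications over larger initial sets.

Our constructions use two devices. First, for a set $Z\supseteq\psi(\mathcal X)$, let $\rho_Z(z)=\{Cz\}$ if $z\in Z$ or $Cz\notin\mathcal X$, and $\rho_Z(z)=\emptyset$ otherwise. Second, *$\delta$-inflation* adds the cube $[-\delta,\delta]^N$ to $W$. It preserves simulation and makes $W$ full-dimensional.

## 3. Lifted Models and Affine Predictors

This section gives a lower bound for arbitrary systems. We first consider disturbances that a policy cannot detect in time.

Given a model, let $V=\{(w-w')/2\mid w,w'\in W\}$. For $v=(v_0,\dots,v_{T-1})\in(\mathbb R^N)^T$, put
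$$\xi_t(v)=\sum_{s<t}CA^{t-1-s}v_s .$$
Call $v$ *silent* if $\xi_t(v)=0$ for $1\le t<T$.

**Lemma 1.** If a model certifies precision $\varepsilon$, then $|h^\top\xi_T(v)|\le\varepsilon$ for every silent $v\in V^T$.

**Proof.** Write $v_s=(w_s-w_s')/2$. Any closed-loop history can be continued for $T$ steps by either $w$ or $w'$. By induction, the two continuations have the same inputs and outputs, except that the last outputs differ by $2\xi_T(v)$. One of them therefore ends with $|h^\top x|\ge|h^\top\xi_T(v)|$. Choosing that continuation every $T$ steps proves the claim. ∎

For an unlifted model, $f(x,u)-Ax-Bu\in W$ on $\mathcal X\times\mathcal U$. The case $T=1$ then gives, for each fixed $u\in\mathcal U$,
$$\varepsilon_{\rm unl}\ge\inf_{L\text{ affine}}\ \sup_{x\in\mathcal X}|h^\top f(x,u)-L(x)|.\tag{2}$$

The corresponding quantity for lifted models allows memory. Define
$$\varepsilon_{\rm pred}=\inf_{T\ge1}\ \inf_{L\text{ affine}}\ \sup\big|h^\top x(T)-L\big((x(t),u(t))_{t<T}\big)\big|,$$
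where the supremum is over paths of length $T$. No lifting function appears in this definition.

**Theorem 2.** For every system and every $h$, $\varepsilon_{\rm lift}\ge\varepsilon_{\rm pred}$.

**Proof.** Let a model certify $\varepsilon$, and fix $T\ge2$. The set $V$ is convex and symmetric, and contains a Euclidean ball of some radius $\eta>0$ about the origin. The gauge of $V^T$ is thus a seminorm.

By Lemma 1, $|h^\top\xi_T|$ is at most $\varepsilon$ times this seminorm on the subspace of silent sequences. The Hahn–Banach theorem extends $h^\top\xi_T$ from that subspace to a linear functional $\Lambda$ with $|\Lambda|\le\varepsilon$ on $V^T$. Since $h^\top\xi_T-\Lambda$ vanishes on silent sequences, there are vectors $a_k$ with
$$\Lambda=h^\top\xi_T-\sum_{k=1}^{T-1}a_k^\top\xi_{T-k}.$$
Let $\ell_k$ be the coefficient vector of $v_{T-1-k}$ in $\Lambda$, and let $\sigma(\ell)=\sup_{v\in V}\ell^\top v$. Then
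$$\ell_0=C^\top h,\qquad \ell_k=A^\top\ell_{k-1}-C^\top a_k,\qquad \sum_{k<T}\sigma(\ell_k)\le\varepsilon.\tag{3}$$
As $\sigma(\ell)\ge\eta|\ell|$, some index $1\le j<T$ satisfies $|\ell_j|\le\varepsilon/(\eta(T-1))$.

Take any path of length $j$ and a trajectory of (1) that produces it. Telescoping $\ell_k^\top z(j-k)$ with (3) gives
$$h^\top x(j)=\ell_j^\top\psi(x(0))+\sum_{k=1}^{j}\Big(a_k^\top x(j-k)+\ell_{k-1}^\top Bu(j-k)+\ell_{k-1}^\top w(j-k)\Big).$$
The set $\ell_k^\top W$ is an interval of half-length $\sigma(\ell_k)$. Drop the first term and replace each disturbance term by the midpoint of its interval. This defines an affine predictor, so
$$\varepsilon_{\rm pred}\le\varepsilon+\frac{\varepsilon\,\sup_{\mathcal X}|\psi|}{\eta(T-1)}.$$
Letting $T\to\infty$ completes the proof. ∎

A first consequence is a closed-loop, approximate counterpart of the obstructions to exact embeddings.

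**Corollary 3.** Let $f$ be real analytic on $\mathbb R^n\times\mathbb R^m$, with an equilibrium in the interior of $\mathcal X\times\mathcal U$ whose linearization is controllable. If $f$ is not affine, then $\varepsilon_{\rm lift}>0$ for some coordinate vector $h$.

**Proof.** Suppose instead that $\varepsilon_{\rm lift}=0$, and hence $\varepsilon_{\rm pred}=0$, for every coordinate. Translations preserve $\varepsilon_{\rm pred}$, so place the equilibrium at the origin. For $u=(u(0),\dots,u(n))$ in a small ball and $t\le n+1$, let $F_t(u)$ be the state at time $t$. Each such path can be preceded by an arbitrarily long rest at the origin.

Assume that $F_s$ is affine for all $s<t$. The weights $1,1,-2$ on the paths driven by $u$, $u'$ and $(u+u')/2$ cancel every affine predictor of $x(t)$. Therefore
$$\big|h^\top\big(F_t(u)+F_t(u')-2F_t(\tfrac{u+u'}2)\big)\big|\le4\varepsilon_{\rm pred}=0,$$
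and the continuous map $F_t$ is affine.

By controllability, the linear map $u\mapsto(F_n(u),u(n))$ has a linear right inverse. Since $F_{n+1}(u)=f(F_n(u),u(n))$, the function $f$ is affine near the origin. By analyticity it is affine everywhere. ∎

## 4. The Gain of Lifting

We now compute the optimal precision for a class of systems (Subsection 4.1) and compare it with the unlifted one (Subsection 4.2).

**Assumption 1** (controller form). We have $\mathcal X=[-1,1]^n$, $\mathcal U=\mathbb R$, $h^\top x=x_1$, and
$$f(x,u)=(\varphi(x)+u,\ x_1,\dots,x_{n-1}),$$
where $\varphi$ is continuous and $0<E(\varphi)<1$.

The condition $E(\varphi)<1$ ensures that some unlifted model can be kept inside $\mathcal X$.

### 4.1 The optimal precision

For a real polynomial $b$ of degree at most $d$, define on $[-1,1]^{d+n}$
$$(b*\varphi)(y_0,\dots,y_{d+n-1})=\sum_{k=0}^db_k\,\varphi(y_k,\dots,y_{k+n-1}).$$
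Let $\kappa(\varphi)$ be the infimum of $E(b*\varphi)$ over all polynomials with $b_0=1$. Taking $b=1$ shows that $\kappa(\varphi)\le E(\varphi)$.

**Theorem 4.** Under Assumption 1, $\varepsilon_{\rm unl}=E(\varphi)$ and $\varepsilon_{\rm lift}=\varepsilon_{\rm pred}=\kappa(\varphi)$.

**Proof.** *Lower bounds.* Inequality (2) gives $\varepsilon_{\rm unl}\ge E(\varphi)$.

The paths of length $d+1$ are parametrized by arbitrary $y_{-1},\dots,y_{d+n-1}\in[-1,1]$. Indeed, $x(d-k)=(y_k,\dots,y_{k+n-1})$ for $-1\le k\le d$, and $u(d-k)=y_{k-1}-\varphi(x(d-k))$ for $0\le k\le d$.

Let $b_k$ be the coefficient of $u(d-k)$ in an affine predictor. Its error has the form
$$(1-b_0)y_{-1}+(b*\varphi-L)(y_0,\dots,y_{d+n-1})$$
with $L$ affine. Since $y_{-1}$ is free, the worst-case error is at least $|1-b_0|+|b_0|\kappa(\varphi)$. This is at least $\kappa(\varphi)$, because $\kappa(\varphi)<1$. With Theorem 2, we obtain $\varepsilon_{\rm lift}\ge\varepsilon_{\rm pred}\ge\kappa(\varphi)$.

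*A model.* Take $b$ with $b_0=1$ and an affine $L$ such that $|b*\varphi-L|\le\varepsilon<1$. The lifted state is $z=(y_0,\dots,y_{d+n-1},s_1,\dots,s_d)$, with $Cz=(y_0,\dots,y_{n-1})$. Put $P(z)=L(y)-\sum_{k=1}^db_ks_k$ and
$$y_0^+=P(z)+u+\omega,\qquad s_1^+=P(z)+\omega,\qquad|\omega|\le\varepsilon .$$
The other entries shift: $y_k^+=y_{k-1}$ and $s_k^+=s_{k-1}$. The constant term of $L$ is absorbed in $W$.

Let $Z$ be the set of states with $y$ in the cube and $s_k=\varphi(y_k,\dots,y_{k+n-1})$ for all $k$. Define $\psi(x)$ by these formulas with $y=(x,0)$. For $z\in Z$, the value
$$\omega=\varphi(Cz)-P(z)=(b*\varphi-L)(y)$$
is admissible. It gives $Cz^+=f(Cz,u)$, and $z^+\in Z$ unless $Cz^+\notin\mathcal X$. Hence $\rho_Z$ is a refinement map, and $\delta$-inflation yields a model.

*A policy.* Start at $x(0)=0$. The policy keeps an estimate $\hat z$, with $\hat z(0)=\psi(0)$, and applies $u=-P(\hat z)$. After observing $x^+$, it sets $\hat y_0^+=x_1^+$ and $\hat s_1^+=x_1^+-u$, and shifts the other entries.

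The two new entries have errors at most $2\delta$, and each shift adds at most $\delta$. So $z-\hat z=O(\delta)$, and every coordinate of $x(t)$ is at most $\varepsilon+O(\delta)$ in modulus. For small $\delta$, the model therefore certifies $\varepsilon+O(\delta)$. This proves $\varepsilon_{\rm lift}\le\kappa(\varphi)$. For $d=0$ the model is unlifted, which proves $\varepsilon_{\rm unl}\le E(\varphi)$. ∎

### 4.2 The worst-case gain

Let $\Gamma_n$ be the supremum of $\varepsilon_{\rm unl}/\varepsilon_{\rm lift}$ over the $n$-dimensional systems that satisfy Assumption 1.

**Theorem 5.** We have $\Gamma_1=1$ and $\Gamma_2=2$. For every $n$,
$$2^{n-1}\le\Gamma_n\le162\cdot2^n .$$
The lower bound holds already for quadratic $\varphi$.

The upper bound uses an estimate for a factor of a polynomial. Mignotte's bound involves the Euclidean norm of the coefficients of the product. We need a bound in terms of its largest coefficient, with no dependence on its degree. The proof is in Appendix A.

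**Lemma 6.** Let $p$ and $b$ be polynomials with $\deg p\le D$ and $b_0=1$. Then
$$|p_k|\le27\binom{D+1}{k}\|bp\|_\infty\qquad(0\le k\le D).$$

**Proof of Theorem 5.** By Theorem 4, the gain equals $E(\varphi)/\kappa(\varphi)$.

*Lower bound.* Let $a(y)=2y^2-1$. For $\deg p<n$, let $\varphi_p(x)=\sum_kp_k\,a(x_{k+1})$. Then $b*\varphi_p=\sum_k(bp)_k\,a(y_k)$. This function is even, so a constant is among its best affine approximations. Its range is $[-\|bp\|_1,\|bp\|_1]$. Hence
$$E(b*\varphi_p)=\|bp\|_1.$$

Take $p=2^{-n}(1+\theta\lambda)^{n-1}$ with $0<\theta<1$. The Taylor coefficients of $p_0/p$ are absolutely summable, so its truncations $b$ satisfy $\|bp\|_1\to p_0$. The gain is thus at least $\|p\|_1/p_0=(1+\theta)^{n-1}$. Let $\theta\to1$.

For the upper bounds, fix $b$ with $b_0=1$. Put $\varepsilon=E(b*\varphi)$, and choose an affine $L$ such that $\Phi=b*\varphi-L$ satisfies $|\Phi|\le\varepsilon$.

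*Upper bound for all $n$.* Given a function $g$ of $y_0,y_1,\dots$, obtain $g^{[i,j]}$ by setting to zero the variables with index outside $[i,j]$, or all variables if $i>j$. For $i<j$, let
$$\Delta_{ij}g=g^{[i,j]}-g^{[i+1,j]}-g^{[i,j-1]}+g^{[i+1,j-1]}.$$
Let $\Delta_{ii}g$ be $g^{[i,i]}$ minus its affine interpolant at $y_i=\pm1$.

The linear operator $\Delta_{ij}$ annihilates affine functions, functions independent of $y_i$, and functions independent of $y_j$. Its norm is at most $c_{j-i}$, where $c_0=2$ and $c_r=4$ for $r\ge1$. Telescoping in $j$ and then in $i$ shows that
$$\varphi-\sum_{0\le i\le j<n}\Delta_{ij}\varphi\quad\text{is affine.}\tag{4}$$

Fix $0\le r<n$ and $v\in[-1,1]^{r+1}$. Let $p$ be the polynomial with coefficients
$$p_i=(\Delta_{i,i+r}\varphi)(v),\qquad 0\le i\le n-1-r.$$
Apply $\Delta_{l,l+r}$ to $\varphi(y_k,\dots,y_{k+n-1})$ and evaluate at $v$. The result is $p_{l-k}$ if $[l,l+r]\subseteq[k,k+n-1]$, and zero otherwise. Consequently
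$$(bp)_l=(\Delta_{l,l+r}\Phi)(v),\qquad\text{so}\qquad\|bp\|_\infty\le c_r\varepsilon .$$
Since $v$ was arbitrary, Lemma 6 gives $\sup|\Delta_{i,i+r}\varphi|\le27c_r\binom{n-r}{i}\varepsilon$. By (4),
$$E(\varphi)\le27\varepsilon\sum_{r=0}^{n-1}c_r2^{n-r}\le162\cdot2^n\varepsilon .$$

*Upper bound for $n=1$.* Setting $y_k=0$ in $\Phi$ for all $k\ge1$ gives $E(\varphi)\le\varepsilon$.

*Upper bound for $n=2$.* Let $\mu$ be a signed measure on $[-1,1]^2$ of total variation at most one that annihilates affine functions. By duality, it suffices to prove $|\int\varphi\,d\mu|\le2\varepsilon$.

The marginal of $\mu$ on the second variable has zero mass and zero mean. Write it as $\frac\gamma2(\nu_+-\nu_-)$, where $0\le\gamma\le1$ and $\nu_\pm$ are probability measures with equal means. Define $c,c',p_0,p_1$ by
$$\iint\varphi\,d\nu_s\,d\nu_{s'}=c+p_0s+p_1s'+c'ss'\qquad(s,s'=\pm1),$$
and let $q=b\,(p_0+p_1\lambda)$.

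Integrate $\Phi$ against $\bigotimes_k\nu_{s_k}$. This gives a function of the signs $s_k$ that is bounded by $\varepsilon$, and to which $L$ contributes a constant. Its odd part is $\sum_kq_ks_k$. Hence $\|q\|_1\le\varepsilon$.

Next, integrate $\Phi$ against $\mu$ in $(y_0,y_1)$ and against $(\nu_++\nu_-)/2$ in each other variable. The function $L$ and the terms with $k\ge2$ contribute zero. What remains is
$$\Big|\int\varphi\,d\mu+\gamma\,b_1p_0\Big|\le\varepsilon .$$
It now suffices to show $|b_1p_0|\le\|q\|_1$. This is trivial if $p_0=0$. Since $b_1p_0=q_1-p_1$ and $q_0=p_0$, it also holds if $|p_1|\le|p_0|$. Otherwise, $\zeta=-p_0/p_1$ is a root of $q$ with $0<|\zeta|<1$. Dividing $q(\zeta)=0$ by $\zeta$ gives
$$q_1-p_1=-\sum_{k\ge2}q_k\zeta^{k-1},$$
and the inequality follows. ∎

**Remark 7** (bounded inputs). The upper bounds on the gain hold for any $\mathcal U$ that contains all $y-\varphi(x)$ with $|y|\le1$ and $x\in\mathcal X$. The paths and the unlifted policy in the proof of Theorem 4 use only these inputs.

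The lower bound is achieved with $\mathcal U=[-2,2]$, a box $W$, and $2n$ observables. For $\varphi_p$, take $\psi(x)=(x,a(x_1),\dots,a(x_n))$, the state $z=(x,s)$, and
$$x_1^+=\sum_kp_ks_{k+1}+u,\qquad s_1^+\in[-1,1],\tag{5}$$
with the other entries shifting. Use $\rho_{\psi(\mathcal X)}$ and $\delta$-inflation. From $x(0)=0$, with $s_1(t)=-1$ for $t\le0$,
$$x_1(t+1)-u(t)=\sum_kp_ks_1(t-k)+O(\delta).$$
For $p=2^{-n}(1+\theta\lambda)^{n-1}$, the stable filter $1/p$ recovers $s_1(t)$ up to $O(\delta)$ at time $t+1$. The policy cancels every term of the sum in (5) except $p_0s_1$, and so certifies $p_0+O(\delta)$.

## 5. Example and Discussion

### 5.1 The Duffing system

The example of Aspeel and Ozay (2024) is
$$x_1^+=x_1+0.1x_2,\qquad x_2^+=x_2+0.1(2x_1-2x_1^3-0.5x_2+u),$$
with $\mathcal X=[-2,2]\times[-3,3]$ and $\mathcal U=[-50,50]$. We regulate the next position $y=h^\top x=x_1+0.1x_2$. With $r=x_1$, the system reads
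$$r^+=y,\qquad y^+=1.95y-0.93r-0.02r^3+0.01u,$$
on the domain $|r|\le2$, $|y-r|\le0.3$. This domain is not a cube, so we use Theorem 2 directly.

**Proposition 8.** For this system, $\varepsilon_{\rm unl}=0.04$ and $0.026\le\varepsilon_{\rm lift}\le0.032$. The gain therefore lies between $1.25$ and $1.54$.

**Proof.** *Unlifted models.* The best affine approximation of $r^3$ on $[-2,2]$ is $3r$, with error $2$. Restricting (2) to $y=r$ gives $\varepsilon_{\rm unl}\ge0.04$. Conversely, replace $r^3$ by $3r+\omega$ with $|\omega|\le2$, and inflate. From the origin, the policy $u=-195y+99r$ keeps $|r|,|y|\le0.04+O(\delta)$ and respects all constraints for small $\delta$.

*Lower bound.* For $c\in\{0,1.7\}$, $\sigma=\pm1$ and any large $T$, consider the path with
$$r(t)=c\ \ (t\le T-2),\qquad r(T-1)=r(T)=c+0.3\sigma,\qquad u(T-1)=0 .$$
Its earlier inputs equal $2c^3-2c$, plus $30\sigma$ at time $T-3$ and minus $28.5\sigma$ at time $T-2$. All inputs and states are admissible.

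Every input and state before time $T$ is a function of $c$ plus a function of $\sigma$. The mixed difference over the four paths thus cancels every affine predictor. The mixed difference of $y(T)$ has modulus $0.02\,(2^3-1.4^3-2\cdot0.3^3)=0.10404$. Hence $\varepsilon_{\rm lift}\ge\varepsilon_{\rm pred}\ge0.10404/4>0.026$.

*Upper bound.* Let $|r|,|y|\le2$ and $d=|y-r|\le0.3$. Then $0\le y^2+yr+r^2\le12-6d+d^2$. Since $d(6.85-6d+d^2)$ increases on $[0,0.3]$, it follows that
$$|y^3-r^3-5.15(y-r)|\le1.545 .$$
Combining this with $|y^3-3y|\le2$, with weights $0.9$ and $0.1$, gives
$$|y^3-0.9r^3-4.935y+4.635r|\le1.6 .$$
Add the observable $s=r^3$, substitute it in the equation for $y^+$, and set
$$s^+=0.9s+4.935y-4.635r+\omega,\qquad|\omega|\le1.6 .$$
With $\rho_{\psi(\mathcal X)}$ and $\delta$-inflation, this is a model.

Start at the origin. The policy recovers $s(t-1)$ from $y(t)$ up to $O(\delta)$. It computes an estimate $\hat s(t)$ from the last equation with $\omega=0$, taking $\hat s(0)=0$, and applies $u=-195y+93r+2\hat s$. Then $|r|,|y|\le0.032+O(\delta)$. For small $\delta$, summing a geometric series gives $|s|,|\hat s|\le19.1$, and hence $|u|<48$. All constraints hold. ∎

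### 5.2 Role of the assumptions

The gain becomes unbounded, already in dimension two or three, if any one of the following restrictions is removed.

*Output feedback.* Take $\psi(x)=(x,\varphi(x))$ and $x_1^+=z_{n+1}+u$, with $z_{n+1}^+$ arbitrary in $\varphi(\mathcal X)$, and inflate. A policy that reads the lifted state can apply $u=-z_{n+1}$ and certify $O(\delta)$. Our bounds thus limit what the framework certifies, and say nothing against controlling the system more precisely by other means. They support giving the policy more information, as Aspeel et al. (2025) do.

*Full-dimensional disturbances.* Use (5) with $n=2$, $p=(\theta+\lambda)/4$ and no inflation. The policy can invert $p$ exactly, although the inverse is unstable. It certifies $\theta/4$, whereas (2) gives $(1+\theta)/4$ without lifting. The ratio diverges as $\theta\to0$.

*Single-input controller form.* Take $n=2$ and $p=\lambda/2$, and append a state $x_3\in[-1,1]$ with $x_3^+=a(x_1)/2+u'$. Extend (5) by $x_3^+=s_1/2+u'$. The policy $u'=0$, $u=-x_3$ certifies $O(\delta)$ for $x_1$, whereas (2) gives $1/2$ without lifting.

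## 6. Conclusion and Future Directions

Under output feedback, affine lifted models with bounded lifting functions and full-dimensional disturbances certify no better precision than affine autoregressive prediction. Under Assumption 1 the two coincide, and the worst-case gain over unlifted models has order $2^n$, however many observables are used. Our constants do not match for $n\ge3$, and we do not know whether $\Gamma_n=2^{n-1}$ for all $n$. It also remains open how the gain depends on the lifted dimension when that dimension is limited.

## References

Aspeel, A., Girard, A., and Alves Lima, T. (2025). Exploiting over-approximation errors as preview information for nonlinear control. arXiv:2511.03577.

Aspeel, A. and Ozay, N. (2024). A simulation preorder for Koopman-like lifted control systems. *IFAC-PapersOnLine*, 58(11), 25–30. Statement numbers refer to arXiv:2401.14909.

Balim, H., Aspeel, A., Liu, Z., and Ozay, N. (2023). Koopman-inspired implicit backward reachable sets for unknown nonlinear systems. *IEEE Control Systems Letters*, 7, 2245–2250.

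Borwein, P., Erdélyi, T., and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79, 22–46.

Heeg, J. and Worthmann, K. (2026). Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290.

Korda, M. and Mezić, I. (2018). Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93, 149–160.

Kuo, F.Y., Sloan, I.H., Wasilkowski, G.W., and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Math. Comp.*, 79, 953–966.

MacWilliams, F.J. and Sloane, N.J.A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Micchelli, C.A. and Rivlin, T.J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum.

Mignotte, M. (1974). An inequality about factors of polynomials. *Math. Comp.*, 28, 1153–1157.

Shang, X., Cortés, J., and Zheng, Y. (2024). Willems' fundamental lemma for nonlinear systems with Koopman linear embedding. *IEEE Control Systems Letters*, 8.

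Shang, X., Haseli, M., Cortés, J., and Zheng, Y. (2026). On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.

Taghieh, A. and Park, S. (2026). Stability guarantees for data-driven predictive control of nonlinear systems via approximate Koopman embeddings. arXiv:2603.17089.

Wang, Z., Jungers, R.M., and Ong, C.J. (2023). Computation of invariant sets via immersion for discrete-time nonlinear systems. *Automatica*, 147, 110686.

Williams, M.O., Kevrekidis, I.G., and Rowley, C.W. (2015). A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *J. Nonlinear Sci.*, 25, 1307–1346.

## Appendix A. Proof of Lemma 6

We apply Jensen's formula on a disc tangent to the unit circle, a known device for polynomials with bounded coefficients (cf. Borwein et al., 1999). We then average over the point of tangency.

The case $k=0$ is clear, so let $1\le k\le D$. By continuity and scaling, assume $p_0\ne0$ and $\|bp\|_\infty=1$. Write $p=p_0\prod_{j=1}^D(1+\alpha_j\lambda)$ with $\alpha_j=|\alpha_j|e^{i\theta_j}$, where $\alpha_j=0$ is allowed. Set
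$$t=\frac k{D+1},\qquad\tau=\frac{1+2t}3,\qquad c=t(\tau-t)=\frac{t(1-t)}3 .$$

*Step 1: a bound on the roots.* Let $M(g)$ be the geometric mean of $|g|$ on the circle $|s|=1$. It is multiplicative, and $M(1+\alpha s)=\max(1,|\alpha|)$ by Jensen's formula. For real $\theta$, put
$$\lambda(s)=\frac{\tau e^{i\theta}s}{1+(1-\tau)s},\qquad m_j(\theta)=\max\big(1,|1-\tau+\tau e^{i\theta}\alpha_j|\big).$$
Then $M(1+\alpha_j\lambda(s))=m_j(\theta)$. The same computation gives $M(b(\lambda(s)))\ge1$, because $b_0=1$. On the circle,
$$1-|\lambda(s)|^2=\frac{(1-\tau)|1+s|^2}{|1+(1-\tau)s|^2},$$
which has geometric mean $1-\tau$. Also $|(bp)(\lambda)|\le1/(1-|\lambda|)\le2/(1-|\lambda|^2)$ for $|\lambda|<1$. Therefore
$$|p_0|\prod_jm_j(\theta)\le\frac2{1-\tau}=\frac3{1-t}.\tag{A.1}$$

*Step 2: a bound on each factor.* Let $\beta=e^{i\theta}\alpha_j$. We have the identity
$$|1-t+t\beta|^2=1-\frac t\tau+\frac t\tau|1-\tau+\tau\beta|^2-c\,|1-\beta|^2 .$$
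Moreover, $|1-\beta|\ge\max(1,|\beta|)\,|\sin(\theta+\theta_j)|$ and $\max(1,|\beta|)\ge m_j(\theta)$. Hence
$$|1-t+t\beta|\le m_j(\theta)\exp\big(-\tfrac c2\sin^2(\theta+\theta_j)\big).\tag{A.2}$$

*Step 3: the coefficient.* With $R=t/(1-t)$, inequalities (A.1) and (A.2) give
$$|p(Re^{i\theta})|\le\frac3{(1-t)^{D+1}}\prod_{j=1}^D\exp\big(-\tfrac c2\sin^2(\theta+\theta_j)\big).$$
By Hölder's inequality, the mean of the product over $\theta$ is at most the mean of $\exp(-\frac{cD}2\sin^2\theta)$. This is at most $\sqrt{\pi/(2cD)}$, since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$. Cauchy's formula now yields
$$|p_k|\le\frac{3}{t^k(1-t)^{D+1-k}}\sqrt{\frac{3\pi}{2Dt(1-t)}} .$$
Finally, we use the standard estimate
$$t^{-k}(1-t)^{-(D+1-k)}\le\sqrt{8(D+1)t(1-t)}\,\binom{D+1}k$$
(MacWilliams and Sloane, 1977, Ch. 10, Lemma 7). As $(D+1)/D\le2$, we obtain
$$|p_k|\le3\sqrt{24\pi}\,\binom{D+1}k<27\binom{D+1}k .\qquad∎$$
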